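# A Short Proof of the Fujie–Kojima Theorem on Semidefinite Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujie and Kojima showed that if the SDP (semidefinite programming) relaxation of a nonconvex QP (quadratic program) is strictly feasible, then the closure of its projected feasible region is cut out by those nonnegative combinations of the constraints that are convex. We give a short, self-contained proof of all three parts of their main theorem. It introduces no dual problem and quotes no duality or separation theorem. The two relaxations differ only in the order of two quantifiers, and a point of least norm lets us exchange these up to an arbitrarily small error.

**Key words.** Semidefinite Program, Nonconvex Quadratic Program, Convex-Quadratic Valid Inequality, Point of Least Norm

## 1 Introduction.

Let $\mathcal S(n)$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal S(n)_+$ and $\mathcal S(n)_{++}$ consist of its positive semidefinite and positive definite members. Coordinates in $R^{1+n}$ are numbered from $0$, and $H\equiv\{y\in R^{1+n}: y_0=1\}$. Our subject is the QP

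$$\text{Minimize } c^Ty\ \text{ subject to }\ y\in\mathcal F\equiv\{y\in H:\ y^TP_ky\le0\ (k=1,\dots,m)\}.\tag{1}$$

Here $c\in R^{1+n}$ and $P_k\in\mathcal S(1+n)$. The lower right $n\times n$ block of $P_k$, which may be indefinite, is denoted by $Q_k$. For $t\in R^m$ put

$$P(t)\equiv\sum_{k=1}^m t_kP_k,\qquad Q(t)\equiv\sum_{k=1}^m t_kQ_k .$$

When $t\ge0$, the inequality $y^TP(t)y\le0$ holds on $\mathcal F$, and its left side is convex on $H$ exactly when $Q(t)\in\mathcal S(n)_+$. Keeping the convex inequalities gives the relaxation

$$\widetilde{\mathcal F}\equiv\{y\in H:\ y^TP(t)y\le0\ \text{ for every } t\ge0 \text{ with } Q(t)\in\mathcal S(n)_+\}.\tag{2}$$

Fujie and Kojima [4] compared (2) with the SDP relaxation, which goes back to Shor [8] and Lovász–Schrijver [6]. They proved that the two agree up to closure when the SDP is strictly feasible. Their proof introduces Shor's dual SDP, applies the SDP duality theorem, and establishes a further weak duality between Shor's problem and (2). This gives equal optimal values for every $c$. The equality of sets then follows from the description of closed convex sets by half-spaces.

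The later treatments known to us also rest on duality. Kojima and Tunçel [5] study the equivalence for compact feasible regions by means of cones of matrices and their duals. Wang and Kılınç-Karzan prove a version for epigraphs, first by conic duality and a minimax theorem [9, Lemma 1], and then by conic duality alone [10, Lemma 1], [11, Lemma 1]. The last argument is the closest to ours and the shortest we know. It leaves the main step to the strong conic duality theorem, and it assumes that some nonnegative combination of the quadratic forms is positive definite. That assumption is absent from the theorem of [4], and it can fail for a strictly feasible SDP (see Section 6).

This paper proves the full theorem of [4] from two elementary observations:

- A point lies in $\widetilde{\mathcal F}$ exactly when each nonnegative combination of the SDP constraints, taken alone, is satisfied by some matrix lying over that point.
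- If each combination can be satisfied alone, then all the constraints can be satisfied together, up to an arbitrarily small error.

No dual problem or dual cone appears, and the objective function enters only in the last line of the argument. Beyond basic linear algebra and limits, we use only the fact that a nonempty closed subset of $R^m$ has a point of least norm.

The individual devices are not new. Fixing the point and varying a positive semidefinite slack matrix is done in [10, 11]. The second observation is a form of the classical theorem of the alternative for convex inequalities [3]. We prove it by the familiar nearest-point argument that underlies separation theorems; compare von Neumann–Morgenstern [7], Blackwell [1] and, for linear inequalities, [2]. The computation in the convex case of Lemma 3.1 and the perturbation in part (iii) of the theorem come from [4]. Our contribution is to arrange these so that the duality theory can be removed.

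Section 2 states the theorem. Sections 3 and 4 prove the two observations, and Section 5 deduces the theorem from them. Section 6 discusses the hypotheses.

## 2 Main Theorem.

Write $A\bullet B\equiv\operatorname{Tr}AB$ for symmetric matrices $A$ and $B$, and let $e_0\equiv(1,0,\dots,0)^T\in R^{1+n}$. The feasible region of the SDP relaxation of (1) and its projection are

$$
\begin{aligned}
\widehat{\mathcal G}&\equiv\{Y\in\mathcal S(1+n)_+:\ Y_{00}=1,\ P_k\bullet Y\le0\ (k=1,\dots,m)\},\\
\widehat{\mathcal F}&\equiv\{Ye_0:\ Y\in\widehat{\mathcal G}\}.
\end{aligned}
$$

Strict feasibility has the same meaning as in [4].

**Condition 2.1** Some $\bar Y\in\mathcal S(1+n)_{++}$ has $\bar Y_{00}=1$ and $P_k\bullet\bar Y<0$ for $k=1,\dots,m$.

Also as in [4], a point $y\in\widetilde{\mathcal F}$ is called a *strictly convex boundary point* of $\widetilde{\mathcal F}$ if

$$y^TP(t)y=0\ \text{ and }\ Q(t)\in\mathcal S(n)_{++}\quad\text{for some } t\ge0.\tag{3}$$

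**Theorem 2.2 (main theorem; Fujie–Kojima [4, Theorem 2.3])**

(i) $\mathcal F\subseteq\widehat{\mathcal F}\subseteq\widetilde{\mathcal F}$.

(ii) *Under Condition 2.1, $\widetilde{\mathcal F}$ equals the closure $\operatorname{cl}\widehat{\mathcal F}$, and*

$$\inf\{c^Ty: y\in\widehat{\mathcal F}\}=\inf\{c^Ty: y\in\widetilde{\mathcal F}\}\quad\text{for every } c\in R^{1+n}.\tag{4}$$

(iii) *$\mathcal F$ contains all strictly convex boundary points of $\widetilde{\mathcal F}$.*

The proof is completed in Section 5.

## 3 One Inequality at a Time.

A *lift* of $y\in H$ is a matrix $Y\in\mathcal S(1+n)_+$ with $Ye_0=y$. The lifts of $y$ form a convex set containing $yy^T$.

**Lemma 3.1** *Let $y\in H$, and let $P\in\mathcal S(1+n)$ have lower right block $Q\in\mathcal S(n)$. Then some lift $Y$ of $y$ satisfies $P\bullet Y\le0$ if and only if $Q\notin\mathcal S(n)_+$ or $y^TPy\le0$.*

*Proof:* Write $y=(1,x^T)^T$. The symmetric matrices with first column $y$ are

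$$Y=yy^T+\begin{pmatrix}0&0\\0&Z\end{pmatrix},\qquad Z\in\mathcal S(n).\tag{5}$$

The quadratic form of $Y$ at $(\alpha,u)\in R\times R^n$ is $(\alpha+x^Tu)^2+u^TZu$. Hence $Y$ is a lift exactly when $Z\in\mathcal S(n)_+$. Moreover,

$$P\bullet Y=y^TPy+Q\bullet Z .$$

If $Q\in\mathcal S(n)_+$, then $Q\bullet Z\ge0$ for all $Z\in\mathcal S(n)_+$, so the least value of $P\bullet Y$ over the lifts is $y^TPy$, attained at $Z=O$. Otherwise $u^TQu<0$ for some $u$, and $Z=s\,uu^T$ gives $P\bullet Y<0$ for large $s>0$. ∎

For $y\in H$ we can now describe the two relaxations side by side:

$$y\in\widehat{\mathcal F}\iff\text{there is a lift } Y \text{ of } y \text{ such that, for every } t\ge0,\ \ P(t)\bullet Y\le0;\tag{6}$$

$$y\in\widetilde{\mathcal F}\iff\text{for every } t\ge0,\text{ there is a lift } Y \text{ of } y \text{ such that } P(t)\bullet Y\le0.\tag{7}$$

Here (6) restates the definition of $\widehat{\mathcal F}$, and (7) follows from (2) and Lemma 3.1 with $P=P(t)$.

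## 4 Exchanging the Quantifiers.

**Lemma 4.1** *If $y\in\widetilde{\mathcal F}$ and $\epsilon>0$, then some lift $Y$ of $y$ satisfies $P_k\bullet Y\le\epsilon$ for $k=1,\dots,m$.*

*Proof:* Consider the nonempty convex set

$$D\equiv\{r\in R^m:\ \text{some lift } Y \text{ of } y \text{ satisfies } P_k\bullet Y\le r_k\ (k=1,\dots,m)\},$$

and let $t$ be a point of least Euclidean norm in $\operatorname{cl}D$. It suffices to show that $t=0$, since $D$ then contains a point of norm at most $\epsilon$.

Increasing a coordinate keeps a point in $D$, and hence also keeps a point in $\operatorname{cl}D$. Therefore $t\ge0$, because raising a negative coordinate to $0$ would shorten $t$. By (7), some lift $Y$ satisfies $P(t)\bullet Y\le0$. In other words, the point $r\equiv(P_1\bullet Y,\dots,P_m\bullet Y)^T\in D$ satisfies $t^Tr\le0$. For $0<\lambda<1$ the point $(1-\lambda)t+\lambda r$ lies in $\operatorname{cl}D$, so

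$$\|t\|^2\le\|(1-\lambda)t+\lambda r\|^2\le(1-\lambda)\|t\|^2+\lambda^2\|r\|^2 .$$

Thus $\|t\|^2\le\lambda\|r\|^2$. Letting $\lambda\to0$ gives $t=0$. ∎

## 5 Proof of the Main Theorem.

(i) If $y\in\mathcal F$, then $yy^T\in\widehat{\mathcal G}$, so $y\in\widehat{\mathcal F}$. The second inclusion holds because the right side of (6) implies that of (7).

(ii) Take $\bar Y$ from Condition 2.1, and choose $\delta>0$ with $P_k\bullet\bar Y\le-\delta$ for all $k$. Let $y\in\widetilde{\mathcal F}$ and $\epsilon>0$. Lemma 4.1 gives a lift $Y$ of $y$ with $P_k\bullet Y\le\epsilon\delta$ for all $k$. Then

$$\frac{Y+\epsilon\bar Y}{1+\epsilon}\in\widehat{\mathcal G},\qquad\text{and so}\qquad\frac{y+\epsilon\bar Ye_0}{1+\epsilon}\in\widehat{\mathcal F}.$$

Letting $\epsilon\to0$ shows that $y\in\operatorname{cl}\widehat{\mathcal F}$. Conversely, $\widetilde{\mathcal F}$ is closed by (2) and contains $\widehat{\mathcal F}$ by (i). Hence $\widetilde{\mathcal F}=\operatorname{cl}\widehat{\mathcal F}$. A continuous function has the same infimum, finite or not, on a set and on its closure, which gives (4).

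(iii) Let $y\in\widetilde{\mathcal F}$ and $t$ satisfy (3), and fix $k$. For small $\epsilon>0$ the matrix $Q(t)+\epsilon Q_k$ is still positive definite, so (2) gives

$$0\ge y^T\bigl(P(t)+\epsilon P_k\bigr)y=\epsilon\,y^TP_ky .$$

Since $k$ was arbitrary, $y\in\mathcal F$. ∎

## 6 Concluding Discussion.

Lemma 4.1 needs no regularity assumption. Condition 2.1 serves only to remove the error $\epsilon$, at the price of moving $y$ slightly. The definiteness assumption of Wang and Kılınç-Karzan removes the error in another way. Suppose that $Q(t^*)\in\mathcal S(n)_{++}$ for some $t^*\ge0$, and let $\mu>0$ be its least eigenvalue. For $y\in\widetilde{\mathcal F}$, the lifts given by Lemma 4.1, written in the form (5), satisfy

$$\mu\operatorname{Tr}Z\le Q(t^*)\bullet Z\le\epsilon\sum_{k=1}^m t_k^*-y^TP(t^*)y .$$

They therefore stay bounded as $\epsilon\to0$, and any limit point is a lift of $y$ in $\widehat{\mathcal G}$. So $\widehat{\mathcal F}=\widetilde{\mathcal F}$ under this assumption. This is the counterpart of [11, Lemma 1] for the QP (1), obtained without conic duality.

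Part (ii) of Theorem 2.2 covers cases in which that stronger conclusion is false. Take $n=m=2$ and the constraints

$$y_1^2-\rho\le0,\qquad 1-y_1y_2\le0 .$$

For $t\ge0$, the matrix $Q(t)$ is positive semidefinite exactly when $t_2=0$, and it is never positive definite. Hence $\widetilde{\mathcal F}=\{y\in H: y_1^2\le\rho\}$. The SDP constraints are $Y_{11}\le\rho$ and $Y_{12}\ge1$.

For $\rho=1$, Condition 2.1 holds with

$$\bar Y=\begin{pmatrix}1&0&0\\0&1/2&2\\0&2&9\end{pmatrix}.$$

The point $y=(1,1,0)^T$ lies in $\widetilde{\mathcal F}$. A lift (5) of it with $Y_{11}\le1$ has $Z_{11}=0$, which forces $Z_{12}=0$ and hence $Y_{12}=0$. Thus $y\notin\widehat{\mathcal F}$, and the closure in (ii) is needed.

For $\rho=0$, a positive semidefinite $Y$ with $Y_{11}\le0$ has $Y_{12}=0$. So $\widehat{\mathcal F}$ is empty while $\widetilde{\mathcal F}$ is a line, and Condition 2.1 cannot simply be dropped from (ii).
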